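# Lexicographical separation of closed convex sets by polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two disjoint convex subsets of $R^n$ can be separated lexicographically by a linear operator with $n$ rows. We determine the cost of using only $r$ rows, when these are allowed to be polynomials. For disjoint closed convex semialgebraic sets described by polynomials of degree at most $d$ (where $n,d\ge2$), the degree needed in the worst case lies between $d^e$ and $(1+3/d)d^e$, with $e=\lfloor (n-2)/r\rfloor$. In particular, one polynomial always separates two such sets, but it may need degree $d^{n-2}$, even when one of the sets is the non-positive orthant. For arbitrary disjoint closed convex sets and $n\ge3$, we show that $n-1$ linear rows suffice, while $n-2$ polynomial rows may fail whatever their degree.

## §0. Introduction

This paper studies how far the number of rows in the lexicographical separation theorem can be reduced.

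Martínez-Legaz and Singer ([10], theorem 2.1), extending the case of a convex set and a point ([6], [9]), proved that for any $G_1,G_2\subset R^n$ with disjoint convex hulls there is a linear operator $v:R^n\to R^n$ satisfying

$$v(y_1)<_L v(y_2)\qquad (y_1\in G_1,\ y_2\in G_2),\tag{0.1}$$

where $<_L$ is the lexicographical order. They treated separately the case in which one set is the non-positive orthant ([10], theorem 3.1), on which their surrogate duality for inequality constraints rests.

One may try to shorten $v$ by taking its rows to be polynomials. For non-closed sets this gains nothing in the worst case (remark 5.1). For closed semialgebraic sets without convexity, a single separating polynomial need not exist, and Mostowski's separation theorem [11] uses square roots. Stengle [14] gave a lower bound for the number of these roots, and Acquistapace, Andradas and Broglia [1] gave a decision procedure for separation by a polynomial. Wu et al. [16] obtained separating functions $h_1+h_2\sqrt{1+|y|^2}$, with $h_1,h_2$ polynomials, for closed sets which remain disjoint at infinity. We know of no earlier bounds relating the degree of a lexicographical separation to its number of rows.

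Let $D(n,r,d)$ be the least degree which suffices to obtain (0.1) with $r$ polynomial rows, for all disjoint closed convex sets in $R^n$ described by polynomials of degree at most $d$. We shall prove that, for $n,d\ge2$ and $r\ge1$,

$$d^{e}\le D(n,r,d)\le\Big(1+\frac3d\Big)d^{e},\qquad e=\Big\lfloor\frac{n-2}{r}\Big\rfloor .\tag{0.2}$$

The upper bound (theorem 2.1) requires no boundedness and no condition at infinity. It does not depend on the number or the coefficients of the defining polynomials. The lower bound (theorem 3.1) holds for sets which can be separated by $r+1$ *linear* rows, so the whole cost may be incurred in saving one row. When $r$ divides $n-1$, one of the sets giving the lower bound can be taken to be $-R^n_+$ (theorem 4.1). We do not determine the lower order terms of $D(n,r,d)$. In §5 we give applications to the number of rows of a prescribed degree, to strict separation, and to arbitrary closed convex sets.

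Two of the ideas we use are known. Descending through affine subspaces is the method of facial reduction [4]; its relation to lexicographical maps is discussed in [13], and the practice of attaching an error bound to each step comes from Sturm [15] and Lourenço [8]. Chains of inequalities $\xi_{j+1}^d\le\xi_j$ are the standard source of large Łojasiewicz exponents (see [7] and [3], example 3.1). Here we move such a chain to infinity and divide its links between two sets.

## §1. Preliminaries. A convex set near an affine subspace

For $x,x'\in R^r$ we write $x<_Lx'$ if $x\neq x'$ and the first non-zero coordinate of $x'-x$ is positive. The components of a polynomial mapping $v=(p_1\dots p_r)^T:R^n\to R^r$ are its *rows*, and its *degree* is $\max_b\deg p_b$. It *separates* $G_1$ from $G_2$ if (0.1) holds.

A set $G\subset R^n$ *has degree* $\le d$ if there are finitely many polynomials of degree at most $d$ whose signs ($+$, $0$ or $-$) at $y$ determine whether $y\in G$. These polynomials need not be convex. Throughout, $d\ge2$, the norm $|\cdot|$ is Euclidean, and

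$$\rho(y)=(1+|y|^2)^{1/2}.$$

For a non-empty closed convex set $G$, let $C(G)\subset R^{n+1}$ be the closed convex cone generated by $\{1\}\times G$. It consists of the points $(\lambda,\lambda y)$ with $\lambda>0$, $y\in G$, and the points $(0,u)$ with $u$ in the recession cone of $G$. For an affine subspace $M$, let $V(M)$ be the linear span of $\{1\}\times M$. If $G\cap M\ne\emptyset$, then $C(G)\cap V(M)=C(G\cap M)$ (see [12], §8). We identify an affine function $\ell$ on $R^n$ with the linear functional on $R^{n+1}$ whose value at $(1,y)$ is $\ell(y)$.

We shall use two classical facts.

(A) A compact convex subset of $R^k$ which contains no ball of radius greater than $\tau$ has width at most $(k+1)\tau$ in some direction. This is a weak form of Steinhagen's theorem (see [5]).

(B) Sets defined from semialgebraic sets by first order formulas are semialgebraic. A bounded semialgebraic function of $h>0$ has, near $0$, a convergent expansion in non-negative powers of $h^{1/N}$, for some integer $N$ (see [2]).

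**Definition 1.1.** An affine function $\ell$ is *admissible* for $(G,M)$ if there is a constant $K$ such that

$$|\ell(y)|^d\le K\,\mathrm{dist}(y,M)\,\rho(y)^{d-1}\qquad(y\in G,\ \ell(y)<0).\tag{1.1}$$

The next two lemmas will provide admissible functions.

**Lemma 1.1.** *Let $g_1,\dots,g_k$ be non-zero polynomials of degree at most $d$ on a Euclidean space. There is $c>0$ such that every closed ball of radius $\tau\in(0,1]$ contains a point $z$ with $|g_j(z)|\ge c\tau^d$ for all $j$.*

*Proof.* Norm the polynomials of degree at most $d$ by the largest modulus of a coefficient. The function

$$(q_1,\dots,q_k)\mapsto\max_{|u|\le1}\min_j|q_j(u)|$$

is continuous, and it is positive when no $q_j$ is zero. Hence it has a positive minimum on the $k$-tuples of polynomials of norm 1.

Let $z_0$ be the centre of the ball, and put $q_j(u)=g_j(z_0+\tau u)$. The homogeneous part of highest degree of $q_j$ is that of $g_j$ multiplied by $\tau^{\deg g_j}$. Thus $\|q_j\|\ge c'\tau^d$, with $c'>0$ independent of $z_0$ and $\tau$. Normalizing the $q_j$ gives the result. ∎

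Let now $G$ be a closed convex set of degree $\le d$, and let $M\subset\operatorname{aff}G$ be an affine subspace meeting $G$. Write $C=C(G)$ and $V=V(M)$, so that $V\subset\operatorname{span}C$. Choose $\bar x$ in the relative interior of $C$, scaled so that

$$\bar x+u\in C\qquad(u\in\operatorname{span}C,\ |u|\le1),\tag{1.2}$$

and put

$$Z_h=\{z\in V\mid z+h\bar x\in C\}\qquad(h\ge0).$$

These closed convex sets increase with $h$. Also, $Z_0=C(G\cap M)$ and $Z_h+Z_0\subset Z_h$.

**Lemma 1.2.** *There is a constant $K$ with the following property. Let $0<h\le1$, and let $B\subset Z_h\cap\{|z|\le2\}$ be a closed ball of $V$ of radius $\tau$, with $\tau^d>Kh$. Then $B\cap Z_0$ has non-empty interior in $V$.*

*Proof.* Let $f_1,\dots,f_k$ describe $G$. Put $F_0(\lambda,y)=\lambda$ and $F_j(\lambda,y)=\lambda^df_j(y/\lambda)$. Where $F_0>0$, membership in $C$ is determined by the signs of the $F_j$.

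Consider $F_j(z+h\bar x)$ as a polynomial in $(z,h)\in V\times R$. Discard the indices $j$ for which it is identically zero; the index $0$ is not discarded. For the others, write

$$F_j(z+h\bar x)=h^{k_j}g_j(z,h),\qquad g_j(\cdot,0)\not\equiv0 .$$

There is $K_0>0$ such that $|g_j(z,h)-g_j(z,0)|\le K_0h$ for $|z|\le2$ and $0\le h\le1$.

Apply lemma 1.1 to the polynomials $g_j(\cdot,0)$ and to the ball of radius $\tau/2$ concentric with $B$. With $K=2^dK_0/c$, we obtain a non-empty open set $U\subset B$ on which $|g_j(z,0)|>K_0h$ for all remaining $j$.

Let $z\in U$. Then each $F_j(z+h'\bar x)$ has constant sign for $h'\in(0,h]$, and the sign of $F_0$ is non-zero. Since $z+h\bar x\in C$, this last sign is positive. Hence $z+h'\bar x\in C$ for all $h'\in(0,h]$. Letting $h'\to0$ gives $z\in Z_0$. ∎

**Proposition 1.1.** *Let $G$ be a closed convex set of degree $\le d$, and let $M$ be an affine subspace with $H=G\cap M\ne\emptyset$.*

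a) *If $\dim H=\dim M$, every affine function which is non-negative on $H$ is admissible for $(G,M)$.*

b) *If $\dim H<\dim M$, there is an affine function $\ell$, non-constant on $M$ and vanishing on $H$, such that both $\ell$ and $-\ell$ are admissible for $(G,M)$.*

c) *Every $\ell$ which is positive on $C(H)\setminus\{0\}$ is admissible for $(G,M)$.*

*Proof.* Write $C=C(G)$ and $V=V(M)$. We have $|(1,y)|=\rho(y)$ and $\mathrm{dist}((1,y),V)\le\mathrm{dist}(y,M)$. By homogeneity, (1.1) therefore follows from

$$|\ell(x)|^d\le K\,\mathrm{dist}(x,V)\qquad(x\in C,\ |x|=1,\ \ell(x)<0).\tag{1.3}$$

In c), the compact set $\{x\in C\mid |x|=1,\ \ell(x)\le0\}$ misses $V$, so (1.3) holds.

If $M\not\subset\operatorname{aff}G$, we are in case b), and we may take any affine function which vanishes on $G$ but not on all of $M$. Assume from now on that $M\subset\operatorname{aff}G$, so that lemma 1.2 applies. Put $Y_h=Z_h\cap\{|z|\le1\}$.

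For a unit vector $x\in C$, let $z$ be its orthogonal projection on $V$, and let $h=|x-z|\le1$. By (1.2), $z+h\bar x=x+(h\bar x+z-x)\in C$. Thus

$$z\in Y_h,\qquad h=\mathrm{dist}(x,V).\tag{1.4}$$

a) We may assume that $\ell$ has norm at most 1. The cone $Z_0$ contains a closed ball $B_0$ of $V$, of some radius $\tau_0>0$, lying in $\{|z|\le1\}$. Let $x,z,h$ be as above, with $\ell(x)<0$. Since $\ell\ge0$ on $Z_0$, we have $h>0$.

Put $\delta=-\ell(z)$. If $\delta>0$, the ball $z+(\delta/2)B_0$ lies in $Z_h\cap\{|z|\le2\}$. It misses $Z_0$, because $\ell<0$ on it. By lemma 1.2, $(\tau_0\delta/2)^d\le Kh$. Whatever the sign of $\delta$, it follows that $-\ell(x)\le\delta+h\le K'h^{1/d}$, which gives (1.3).

b) Here $Z_0$ has empty interior in $V$. By lemma 1.2, $Y_h$ contains no ball of radius greater than $(Kh)^{1/d}$. Since $0\in Y_h$, fact (A) gives linear functionals $\ell_h$ on $V$, of norm 1, such that

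$$|\ell_h(z)|\le K'h^{1/d}\qquad(z\in Y_h,\ 0<h\le1).\tag{1.5}$$

Let $\ell$ be a cluster point of $\ell_h$ as $h\to0$. We claim that the fixed functional $\ell$ satisfies a bound of the same form.

Let $\gamma(h)$ be the lexicographically least point of $Y_h$ at which $|\ell|$ attains its maximum. By (B), $\gamma$ is semialgebraic and

$$\gamma(h)=\sum_{j=1}^k h^{\alpha_j}u_j+O(h^{1/d}),\qquad 0\le\alpha_1<\dots<\alpha_k<1/d,\quad u_j\in V,$$

where the sum may be empty. Since $\gamma(2^{-i}h)\in Y_h$ for $i\ge0$, (1.5) gives

$$\sum_{j=1}^k2^{-i\alpha_j}\,h^{\alpha_j}\ell_h(u_j)=O(h^{1/d})\qquad(i=0,\dots,k-1).$$

The Vandermonde matrix $(2^{-i\alpha_j})$ is invertible, so $\ell_h(u_j)=O(h^{1/d-\alpha_j})$. Hence $\ell(u_j)=0$ for all $j$, and

$$\max_{Y_h}|\ell|=|\ell(\gamma(h))|\le K''h^{1/d}$$

for small $h>0$. After enlarging $K''$, this holds for $0<h\le1$. Since $Y_0\subset Y_h$, the functional $\ell$ vanishes on $Y_0$.

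Extend $\ell$ to $R^{n+1}$ by composing it with the projection on $V$. By (1.4), both $\ell$ and $-\ell$ satisfy (1.3). Finally, $\ell$ vanishes on $H$ but not on all of $M$, so it is non-constant on $M$. ∎

## §2. Separation of two closed convex sets

Put $\sigma_1=-1$, $\sigma_2=1$, and

$$\Delta(e)=1+d+\dots+d^e+e\qquad(e=0,1,\dots).$$

Since $\sum_{j\ge1}d^{-j}\le2/d$ and $e\le d^{e-1}$, we have $\Delta(e)\le(1+3/d)d^e$.

We shall descend through affine subspaces, one dimension at a time. The first lemma lets the descent end on reaching a line, which is needed to obtain the exact exponent.

**Lemma 2.1.** *Let $H_1,H_2$ be non-empty disjoint closed convex subsets of a plane $M$, and let $\emptyset\ne J\subset\{1,2\}$. Assume that for each $i\in J$ there is a line $L\subset M$, meeting both sets, which either contains $H_i$ or has $H_1$ and $H_2$ in its opposite closed half-planes. Then there is an affine function $\ell$ such that*

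$$\sigma_i\ell\ge0\ \text{ on } H_i\quad(i=1,2),\qquad \sigma_i\ell>0\ \text{ on } C(H_i)\setminus\{0\}\quad(i\in J).$$

*Proof.* Functions obtained for $J=\{1\}$ and $J=\{2\}$ can be added, so by symmetry we may assume $J=\{1\}$. Take $y_i\in H_i\cap L$.

A common recession direction $u\ne0$ of $H_1$ and $H_2$ would be parallel to $L$, and the half-lines $y_i+R_+u\subset H_i$ would meet. A line contained in $H_1$ would also be parallel to $L$, which would give $y_2\in L\subset H_1$. Both are impossible. Therefore $C(H_1)\cap C(H_2)=\{0\}$, and $C(H_1)$ contains no line.

Thus $C(H_1)$ has a compact convex base, which is disjoint from the closed convex cone $C(H_2)$. Strong separation of these two sets gives $\ell$. ∎

Let $G_1,G_2$ be disjoint, and let $M$ be an affine subspace meeting both. A *cut* of $M$ is an affine function $\ell$, non-constant on $M$, with the following additional property when $\dim M\le2$: the set $M\cap\{\ell=0\}$ misses at least one of $G_1,G_2$. For $\dim M=1$ this property is automatic.

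**Lemma 2.2.** *Let $G_1,G_2$ be disjoint closed convex sets, and let $M$ be an affine subspace meeting both.*

a) *There is a cut $\ell$ of $M$ with $\sigma_i\ell\ge0$ on $G_i\cap M$ for $i=1,2$.*

b) *If $G_1,G_2$ have degree $\le d$, there is a cut $\ell$ of $M$ satisfying one of the following conditions:*

(I) *$\sigma_i\ell$ is admissible for $(G_i,M)$, for $i=1,2$;*

(II) *for some $i$, both $\ell$ and $-\ell$ are admissible for $(G_i,M)$.*

*Proof.* Put $H_i=G_i\cap M$.

a) The usual separation theorem in $M$ gives an $\ell$, non-constant on $M$, with $\sigma_i\ell\ge0$ on $H_i$. If it is not a cut, then $\dim M=2$ and its zero line meets both sets. In that case lemma 2.1, with $J=\{1,2\}$, gives the required cut.

b) Let $J=\{i\mid\dim H_i<\dim M\}$. If $J=\emptyset$, the cut from a) satisfies (I), by proposition 1.1 a).

Otherwise, for each $i\in J$, take $\ell_i$ from proposition 1.1 b) applied to $(G_i,M)$. If some $\ell_i$ is a cut, it satisfies (II). If none is, then $\dim M=2$, and each line $M\cap\{\ell_i=0\}$ contains $H_i$ and meets both sets. The function $\ell$ given by lemma 2.1 is then a cut. It satisfies (I), by proposition 1.1 c) for $i\in J$ and proposition 1.1 a) for $i\notin J$. ∎

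We now combine $e+1$ successive cuts into one polynomial.

**Proposition 2.1.** *Let $G_1,G_2$ be non-empty disjoint closed convex sets of degree $\le d$, contained in an affine subspace $A$, and let $e\ge0$. There are a polynomial $p$ of degree at most $\Delta(e)$ and an affine subspace $M\subset A$ such that:*

1°. *$\sigma_ip\ge0$ on $G_i$, and $\sigma_ip>0$ on $G_i\setminus M$, for $i=1,2$.*

2°. *Either $M$ misses one of $G_1,G_2$, or $\dim M=\dim A-e-1\ge2$.*

*Proof.* Put $M_{-1}=A$. For $j=0,1,\dots$ we construct $M_j$, the zero set in $M_{j-1}$ of a cut of $M_{j-1}$, together with a polynomial $p_j$, an integer $E_j\ge1$ and a number $c_j>0$, such that

$$\sigma_ip_j(y)\ge c_j\,\mathrm{dist}(y,M_j)^{E_j}\qquad(y\in G_i,\ i=1,2),\tag{2.1}$$

$$E_j\le1+d+\dots+d^j,\qquad\deg p_j\le E_j+j.\tag{2.2}$$

We stop when $j=e$ or when $M_j$ misses one of the sets. The last $p_j$ and $M_j$ then satisfy 1° and, by the definition of a cut, 2°.

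For $j=0$, let $p_0$ be the cut of $A$ from lemma 2.2 a), and let $E_0=1$. On $A$, the function $|p_0|$ is a positive multiple of $\mathrm{dist}(\cdot,M_0)$, so (2.1) holds.

Assume that step $j$ is complete and that $M_j$ meets both sets. Write $E=E_j$ and $\delta(y)=\mathrm{dist}(y,M_j)$. Take a cut $\ell$ of $M_j$ from lemma 2.2 b), and put $M_{j+1}=M_j\cap\{\ell=0\}$. Define $E'\in\{dE,dE+1\}$ and a polynomial $T$ as follows:

- in case (I), $E'$ is odd and $T=\ell^{E'}$;
- in case (II), with index $i$, $E'$ is even and $T=-\sigma_i\ell^{E'}$.

In both cases, for $k=1,2$ and every $y\in G_k$, we have either $\sigma_kT(y)=|\ell(y)|^{E'}$ or $|\ell(y)|^d\le K\delta(y)\rho(y)^{d-1}$. Since $|\ell|/\rho$ is bounded, the second alternative implies

$$|\ell(y)|^{E'}=|\ell(y)|^{dE}\,|\ell(y)|^{E'-dE}\le K'\delta(y)^E\rho(y)^{E'-E}.$$

Consequently,

$$\sigma_kT\ge|\ell|^{E'}-2K'\delta^E\rho^{E'-E}\qquad\text{on }G_k .\tag{2.3}$$

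Let $a=\lceil(E'-E)/2\rceil$, and define the polynomial

$$p_{j+1}=\frac{2K'+1}{c_j}\,\rho^{2a}p_j+T .$$

By (2.1), (2.3) and $\rho\ge1$,

$$\sigma_kp_{j+1}\ge\delta^E\rho^{E'-E}+|\ell|^{E'}\qquad\text{on }G_k .$$

Since $\delta/\rho$ is bounded, the right hand side is at least a positive multiple of $(\delta+|\ell|)^{E'}$. If the origin is moved to a point of $M_{j+1}$, then $\delta+|\ell|$ and $\mathrm{dist}(\cdot,M_{j+1})$ become seminorms with the same kernel, so they are equivalent. This gives (2.1) with $E_{j+1}=E'$.

Finally, $E'\le dE+1$ and $\deg p_{j+1}\le\max\{E+j+2a,\,E'\}\le E'+j+1$, which gives (2.2). ∎

**Theorem 2.1.** *Let $n\ge2$, $r\ge1$ and $e=\lfloor(n-2)/r\rfloor$. For non-empty closed convex sets $G_1,G_2\subset R^n$ of degree $\le d$, the following statements are equivalent:*

1°. *$G_1\cap G_2=\emptyset$.*

2°. *Some polynomial mapping $v:R^n\to R^r$ of degree at most $\Delta(e)$ separates $G_1$ from $G_2$.*

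*Proof.* The implication 2° ⇒ 1° is obvious.

1° ⇒ 2°. Put $A_0=R^n$. As long as $A_{b-1}$ meets both sets, apply proposition 2.1 to the sets $G_i\cap A_{b-1}$, which again have degree $\le d$. This gives a polynomial $p_b$ and a subspace $A_b\subset A_{b-1}$.

If $A_r$ were defined and met both sets, we would have $n-r(e+1)\ge2$, contrary to the choice of $e$. So the process ends after at most $r$ steps. Let $v=(p_1\dots p_r)^T$, with zero rows added if necessary.

Given $y_1\in G_1$ and $y_2\in G_2$, let $b$ be the least index such that $A_b$ does not contain both points. Then $p_j(y_1)\le0\le p_j(y_2)$ for all $j\le b$, and for $j=b$ at least one of these inequalities is strict. Hence (0.1) holds. ∎

**Remark 2.1.** For $e=0$, the proof uses only part a) of lemma 2.2, where no assumption on the degree is made. Thus any two disjoint closed convex sets in $R^n$, $n\ge2$, are separated by $n-1$ affine rows. Constant terms do not affect (0.1), so the rows can be taken linear.

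## §3. A lower bound for the degree

We write the points of $R^{m+1}$ as $(\xi_1,\dots,\xi_m,t)$. Fix $\varepsilon\in(0,1]$ and positive integers $d_1,\dots,d_{m-1}$. On the polyhedron

$$\Omega_\varepsilon=\{t\ge1,\ \ 0\le\xi_j\le\varepsilon t\ \ (j=1,\dots,m)\}$$

consider the inequalities

$$I_0:\ \xi_1\le0,\qquad I_j:\ \Big(\frac{\xi_{j+1}}t\Big)^{d_j}\le\frac{\xi_j}t\quad(1\le j\le m-1),\qquad I_m:\ \xi_m\ge1.\tag{3.1}$$

Divide $I_0,\dots,I_m$ into two classes, and let $G_i$ be the set of points of $\Omega_\varepsilon$ which satisfy all inequalities of the $i$-th class.

The sets $G_1,G_2$ are closed. They are convex, since $t(\xi/t)^k$ is a convex function for $\xi\ge0$, $t>0$. They have degree $\le d$ if all $d_j\le d$, since $I_j$ can be written as $\xi_{j+1}^{d_j}\le\xi_jt^{d_j-1}$. They are disjoint, since on $\Omega_\varepsilon$ the inequalities $I_0,\dots,I_{m-1}$ force $\xi_1=\dots=\xi_m=0$.

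**Proposition 3.1.** *Let $r\ge1$ and $0\le a_0<a_1<\dots<a_r<m$. Assume that $I_{a_b}$ and $I_{a_b+1}$ lie in different classes, for $b=0,\dots,r$. Then $G_1,G_2$ are non-empty, and every polynomial mapping with $r$ rows which separates them has degree at least*

$$\min_{1\le b\le r}\ \prod_{j=a_{b-1}+1}^{a_b}d_j .\tag{3.2}$$

*Proof.* Put $w_m=1$ and $w_j=d_jw_{j+1}$ for $j<m$. For $c$ in the non-empty open set

$$U=\{c\in R^m\mid c_m>1,\ c_j>c_{j+1}^{d_j}\ \ (j<m)\}$$

and for $s>0$, let

$$y(c,s)=(c_1s^{w_1-1},\dots,c_ms^{w_m-1},\,s^{-1}).$$

At this point $\xi_j/t=c_js^{w_j}$. It therefore satisfies $I_1,\dots,I_m$, and it lies in $\Omega_\varepsilon$ for small $s$.

For $0\le a\le m$, let $\pi_a$ replace the first $a$ coordinates by zero, and let $L_a$ be the range of $\pi_a$. Then $\pi_ay(c,s)$ satisfies every inequality in (3.1) except $I_a$. Hence:

($*$) For $0\le b\le r$, $c\in U$ and small $s$, one of the points $\pi_{a_b}y(c,s)$, $\pi_{a_b+1}y(c,s)$ lies in $G_1$ and the other in $G_2$.

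In particular, every $L_{a_b}$ meets both sets.

Suppose that $v=(p_1\dots p_r)^T$ separates $G_1$ from $G_2$, and that its degree $D$ is less than (3.2). We show by induction on $b$ that $p_1,\dots,p_b$ are constant on $L_{a_b}$. For $b=r$ this contradicts (0.1).

There is nothing to prove for $b=0$. Assume the assertion for $b-1$, and write $a=a_{b-1}$, $a'=a_b$. Our assumption on $D$ gives

$$D\,w_{a'+1}<w_{a+1}.\tag{3.3}$$

The first $b-1$ rows are constant on $L_a$, so $p_b(y_1)\le p_b(y_2)$ whenever $y_i\in G_i\cap L_a$. After subtracting a constant from $p_b$, we may assume that $\sigma_ip_b\ge0$ on $G_i\cap L_a$. By ($*$),

$$p_b(\pi_ay(c,s))\cdot p_b(\pi_{a+1}y(c,s))\le0\qquad(c\in U,\ s\text{ small}).\tag{3.4}$$

We claim that $p_b=0$ on $L_{a'}$. Let $q=p_b\circ\pi_a$. A monomial $\xi^\alpha t^k$ of $q$ contributes to $s^Dq(y(c,s))$ a non-zero multiple of $c^\alpha s^{\nu(\alpha,k)}$, where

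$$\nu(\alpha,k)=\sum_j\alpha_jw_j+\Big(D-k-\sum_j\alpha_j\Big).$$

The term in parentheses is non-negative. Different monomials cannot cancel as polynomials in $(c,s)$, because $\alpha$ and $\nu(\alpha,k)$ determine $k$.

Every monomial containing $\xi_{a+1}$ has $\nu\ge w_{a+1}$. If the claim fails, then $q$ contains a monomial in $\xi_{a'+1},\dots,\xi_m,t$ only, and this monomial has $\nu\le Dw_{a'+1}$. By (3.3), the least value $\nu_0$ of $\nu$ is then attained only by monomials free of $\xi_{a+1}$. It follows that both

$$s^Dp_b(\pi_ay(c,s))\quad\text{and}\quad s^Dp_b(\pi_{a+1}y(c,s))$$

have the form $Q(c)s^{\nu_0}+O(s^{\nu_0+1})$, with the same non-zero polynomial $Q$. Choosing $c\in U$ with $Q(c)\ne0$ contradicts (3.4). This proves the claim and completes the induction. ∎

**Theorem 3.1.** *Let $d\ge2$, $1\le r\le n-2$ and $e=\lfloor(n-2)/r\rfloor$. There are non-empty disjoint closed convex sets $G_1,G_2\subset R^n$, each defined by finitely many non-strict polynomial inequalities of degree at most $d$, such that:*

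a) *a linear mapping with $r+1$ rows separates them;*

b) *every polynomial mapping with $r$ rows which separates them has degree at least $d^e$.*

*Proof.* Taking the product of both sets with a Euclidean space preserves a) and b), so we may assume $n=re+2$. In (3.1) take $m=re+1$ and all $d_j=d$. Form the blocks

$$S_0=\{I_0\},\qquad S_b=\{I_j\mid(b-1)e<j\le be\}\quad(1\le b\le r),\qquad S_{r+1}=\{I_m\}.$$

Put the blocks of even index in the first class, and those of odd index in the second.

a) Take the rows $(-1)^b\xi_{be+1}$, for $b=0,\dots,r$. Given $y_1\in G_1$ and $y_2\in G_2$, write $y^{(b)}=y_1$ for even $b$ and $y^{(b)}=y_2$ for odd $b$. Thus $y^{(b)}$ satisfies $S_b$.

Suppose that $\xi_{be+1}$ vanishes at $y^{(b)}$, as it does for $b=0$. Since all coordinates are non-negative, row $b$ is no larger at $y_1$ than at $y_2$. If the two values are equal, then $\xi_{be+1}$ also vanishes at $y^{(b+1)}$. For $b<r$, the block $S_{b+1}$ then forces $\xi_{(b+1)e+1}$ to vanish at $y^{(b+1)}$, and the argument repeats. For $b=r$, we get a contradiction with $S_{r+1}$. Hence (0.1) holds.

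b) Apply proposition 3.1 with $a_b=be$. ∎

**Remark 3.1.** a) For $r\ge n-1$ we have $e=0$, and $D(n,r,d)=1$ by theorem 2.1. Thus theorems 2.1 and 3.1 prove (0.2) in all cases.

b) For $d=2$, the non-linear constraints are the second order cone constraints $\xi_{j+1}^2\le\xi_jt$. So, for each fixed $r$, the degree is exponential in $n$ already for such constraints.

## §4. The case of the non-positive orthant

In theorem 3.1 both sets are curved when $r\ge2$. At the cost of one more variable between successive blocks, all non-linear constraints can be placed in the same set.

**Theorem 4.1.** *Let $d\ge2$, $1\le r\le n-1$ and $e'=\lfloor(n-1)/r\rfloor-1$. There is a non-empty closed convex set $G\subset R^n$ of degree $\le d$, disjoint from $-R^n_+$, such that every polynomial mapping with $r$ rows which separates $-R^n_+$ from $G$ has degree at least $d^{e'}$.*

*Proof.* If $e'=0$, take for $G$ a point outside $-R^n_+$. Assume that $e'\ge1$, and put $k=e'+1$ and $m=rk$. Taking the product of $G$ with a Euclidean space if necessary, we may assume $n=m+1$.

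Put $I_0,I_k,I_{2k},\dots,I_m$ in the first class, and the remaining inequalities in the second. Take $d_j=1$ if $k$ divides $j$, and $d_j=d$ otherwise. Apply proposition 3.1 with $a_b=bk$ for $b<r$ and $a_r=m-1$. Every product in (3.2) equals $d^{e'}$, so separating $G_1$ from $G_2$ with $r$ rows requires at least this degree.

Let $P\subset R^n$ be defined by

$$\xi_1\le0,\qquad\xi_{bk+1}\le\xi_{bk}\quad(1\le b<r),\qquad\xi_m\ge1,\qquad t\ge1,$$

together with $\xi_j\ge0$ for all $j<m$ with $j\not\equiv1\pmod k$. Then $G_1\subset P$. Also $P\cap G_2=\emptyset$, since $P\cap\Omega_\varepsilon=G_1$.

The $n$ inequalities defining $P$ have a triangular matrix with diagonal entries $\pm1$. Hence there is an affine bijection $\Phi$ with $\Phi(P)=-R^n_+$. Put $G=\Phi(G_2)$. If $v$ separates $-R^n_+$ from $G$, then $v\circ\Phi$ has the same degree and separates $G_1$ from $G_2$. ∎

**Remark 4.1.** If $r$ divides $n-1$, and in particular if $r=1$, then $e'=\lfloor(n-2)/r\rfloor$. In this case both bounds in (0.2) remain valid when one of the sets is required to be $-R^n_+$. For the other values of $r\le n-1$, our two bounds for the orthant differ by a factor of at most $d+3$.

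## §5. Applications

First, in a range of degrees, the preceding bounds give the number of rows exactly.

**Theorem 5.1.** *Let $n,d\ge2$, $e\ge0$ and $\Delta(e)\le D<d^{e+1}$. The least number of rows of degree at most $D$ which suffices to separate any two disjoint closed convex sets of degree $\le d$ in $R^n$ is $\lceil(n-1)/(e+1)\rceil$.*

*Proof.* If $r(e+1)\ge n-1$, then $\lfloor(n-2)/r\rfloor\le e$, and $r$ rows suffice by theorem 2.1. If $r\ge1$ and $r(e+1)\le n-2$, then theorem 3.1 gives sets for which $r$ rows require degree at least $d^{e+1}>D$. ∎

Next, for convex sets the square roots in Mostowski's theorem are not needed.

**Theorem 5.2.** *If $G_1,G_2\subset R^n$, $n\ge2$, are non-empty disjoint closed convex semialgebraic sets, then there is a polynomial $q$ with $q\le-1$ on $G_1$ and $q\ge1$ on $G_2$.*

*Proof.* Apply proposition 2.1 with $A=R^n$ and $e=n-2$. The subspace $M$ must miss one of the sets, so by symmetry we may assume that $p\le0$ on $G_1$ and $p>0$ on $G_2$.

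A continuous semialgebraic function on a closed semialgebraic set is bounded by $K\rho^{2N}$, for some $K>0$ and some integer $N\ge0$ ([2], proposition 2.6.2). Apply this to $1/p$ on $G_2$, and take $q=2K\rho^{2N}p-1$. ∎

Finally, without the semialgebraic assumption, polynomial rows give no improvement on remark 2.1.

**Theorem 5.3.** *Let $n\ge3$. Any two disjoint closed convex sets in $R^n$ are separated by a linear mapping with $n-1$ rows. There are two such sets which no polynomial mapping with $n-2$ rows separates.*

*Proof.* The first assertion is remark 2.1. For the second, put $\varphi(0)=0$ and $\varphi(s)=s\exp(-1/s)$ for $s>0$. This function is continuous, and it is positive for $s>0$. It is convex, since $\varphi''(s)=s^{-3}\exp(-1/s)$.

Take the construction of theorem 3.1 with $r=n-2$, $e=1$ and $\varepsilon=1$. For $1\le j\le m-1$, replace $I_j$ by

$$\varphi(\xi_{j+1}/t)\le\xi_j/t .$$

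For the same reasons as in §3, the resulting sets $G_1',G_2'$ are closed, convex and disjoint.

Given $d\ge2$, choose $\varepsilon\in(0,1]$ such that $\varphi(s)\le s^d$ on $[0,\varepsilon]$. The sets $G_i$ of theorem 3.1, formed with these $d$ and $\varepsilon$, satisfy $G_i\subset G_i'$. Hence a polynomial mapping with $n-2$ rows separating $G_1'$ from $G_2'$ would have degree at least $d$ for every $d$, which is impossible. ∎

**Remark 5.1.** Closedness cannot be omitted from theorem 2.1 either. The convex sets $G_1=\{y\in R^n\mid y<_L0\}$ and $G_2=R^n\setminus G_1$ are described by linear polynomials, but they cannot be separated by $n-1$ continuous rows $p_1,\dots,p_{n-1}$.

Indeed, let $L_b$ be the subspace on which the first $b$ coordinates vanish. If $p_1,\dots,p_{b-1}$ are constant on $L_{b-1}$, then (0.1) gives

$$\sup p_b(G_1\cap L_{b-1})\le\inf p_b(G_2\cap L_{b-1}).$$

The subspace $L_b$ lies in the closures of both sets $G_i\cap L_{b-1}$, so $p_b$ is constant on $L_b$. By induction, all $n-1$ rows are constant on the line $L_{n-1}$, which meets both $G_1$ and $G_2$.
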